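\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\bX}{\mathbf X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dg}{dg}

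\title{A sharp concavity condition for HJB equations with generalized mean field Hamiltonians and additive common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider HJB equations on the Wasserstein space, and their $N$-particle versions, whose Hamiltonian is a smooth nonlinear function of the joint law of position and momentum. The individual and common noises are additive, and the data satisfy standard derivative bounds. We ask how much concavity in the momentum is needed. We prove that the particle systems are semiconcave uniformly in $N$, with a constant linear in the second derivatives of the terminal cost, if and only if the Hamiltonian is concave along those perturbations of the momentum whose mean is orthogonal to the directions of the common noise. The individual noise does not enter this condition. Under it we construct global classical solutions for displacement convex data and, when the individual noise is non-degenerate, for Lasry--Lions convex data. If the Hamiltonian is affine along the same perturbations, then no convexity of any kind is needed. For Hamiltonians invariant under the translations generated by the common noise, this null condition is necessary and sufficient for classical solvability with every smooth terminal cost.
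\end{abstract}

\section{Introduction}
\subsection{Context and motivation}
Let $\sigma,\sigma_0$ be constant $d\times d$ matrices and put $a=\sigma\sigma^\top$, $a_0=\sigma_0\sigma_0^\top$. We are concerned with the $N$-particle equation
\begin{align}\label{HJB-N}
\left\{\begin{aligned}
&\partial_tV_N+\frac12\sum_{i=1}^N\tr\big(aD^2_{x_ix_i}V_N\big)+\frac12\sum_{i,j=1}^N\tr\big(a_0D^2_{x_ix_j}V_N\big)+\cH\bigg(\frac1N\sum_{i=1}^N\delta_{(x_i,ND_{x_i}V_N)}\bigg)=0,\\
&V_N(T,x)=U(\mu_x),\qquad \mu_x:=\frac1N\sum_{i=1}^N\delta_{x_i},
\end{aligned}\right.
\end{align}
on $[0,T]\times(\R^d)^N$, and with its limit on $[0,T]\times\cP_2(\R^d)$,
\begin{align}\label{HJB-MF}
\left\{\begin{aligned}
&\partial_tV+\frac12\int\tr\big((a+a_0)D_x\partial_\mu V(t,\mu,x)\big)\mu(dx)+\frac12\iint\tr\big(a_0\partial^2_{\mu\mu}V(t,\mu,x,y)\big)\mu(dx)\mu(dy)\\
&\qquad+\cH\big((Id,\partial_\mu V(t,\mu,\cdot))\sharp\mu\big)=0,\qquad V(T,\mu)=U(\mu).
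\end{aligned}\right.
\end{align}
Here $\cH:\cP_2(\R^d\times\R^d)\to\R$ is a generalized Hamiltonian in the sense of Liao and Mou \cite{LM}. We write $\cH(X,P)$ for $\cH(\Law(X,P))$. In \cite{LM}, $U$ is displacement convex, and $\cH$ is convex in $X$ and concave in $P$. From this the authors derive $0\le D^2V_N\le C/N$, with $C$ independent of the noises, and then the global classical solvability of \eqref{HJB-MF}.

Concavity in $P$ makes \eqref{HJB-MF} the equation of a control problem. It often fails in robust control and in zero-sum games of mean field type, both of which motivate generalized Hamiltonians in \cite{LM}. On the other hand, if $\sigma$ is invertible, then each equation \eqref{HJB-N} is uniformly parabolic and has a smooth solution without any concavity. This suggests the following question.
\begin{quote}
\emph{Which part of the concavity in the momentum can be replaced by the noises, uniformly in $N$?}
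\end{quote}
The part that has to be kept turns out to be
\begin{align}\label{C}
r\mapsto\cH(X,P+r\eta)\ \text{ is concave whenever }\ \sigma_0^\top\E\eta=0.\tag{C}
\end{align}
The individual noise therefore replaces nothing, however strong it is. The common noise, however weak, removes every restriction on the second derivatives in the momentum that involve $\sigma_0^\top\E P$, including the mixed ones. The two-sided version of \eqref{C} is the \emph{null condition}
\begin{align}\label{Null}
r\mapsto\cH(X,P+r\eta)\ \text{ is affine whenever }\ \sigma_0^\top\E\eta=0.\tag{N}
\end{align}
Under the smoothness and growth conditions of Assumption \ref{ass} we prove the following.
\begin{enumerate}
\item Condition \eqref{C} is equivalent to the estimate $D^2V_N\le C(1+\Lambda)/N$, where $\Lambda$ bounds the second derivatives of $U$ and $C$ depends on $U$ only through its Lipschitz constant (Theorem \ref{thm-semi}).
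\item Under \eqref{C}, equation \eqref{HJB-MF} has a global classical solution for displacement convex data and, if $\sigma$ is invertible, for Lasry--Lions convex data. Under \eqref{Null} it has one with no convexity assumption (Theorem \ref{thm-wp}).
\item Suppose that $\cH$ is invariant under the translations generated by the common noise, which is no restriction if $\sigma_0=0$. If \eqref{C} fails, then some smooth terminal cost produces a singularity. In this class, \eqref{Null} is necessary and sufficient for classical solvability with every smooth $U$ (Theorem \ref{thm-blow} and Corollary \ref{cor}).
\end{enumerate}

The gain from the common noise cannot be seen on standard Hamiltonians $\cH=\E[h(X,P,\Law(X))]$. For these, multiplying $\eta$ by an independent random sign leaves the second derivative in $r$ unchanged, so \eqref{C} is full concavity and \eqref{Null} makes \eqref{HJB-MF} linear. In contrast, every generalized Hamiltonian of the form
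\begin{align}\label{nullform}
\cH(X,P)=h(\mu,z)+\E\big[b(X,\mu,z)\cdot P\big],\qquad\mu=\Law(X),\quad z=\sigma_0^\top\E P,
\end{align}
satisfies \eqref{Null}. Here the gradient of the solution deforms the whole distribution through the drift $b$, although the common noise only translates it.

\subsection{Our approach and related literature}
Global classical solutions of HJB and master equations are known under Lasry--Lions monotonicity \cite{CDLL}, displacement monotonicity \cite{BMM,GM,GMMZ} and anti-monotonicity \cite{MZ}. Interactions through the controls are treated in \cite{JM,LM,LLMS2}. For non-convex Hamiltonians with common noise there is a viscosity theory \cite{DJS}. Robust mean field control is studied through the maximum principle in \cite{DL}. Classical solutions of certain semilinear equations with common noise are obtained from backward equations on the Wasserstein space in \cite{DjM}. Besides \cite{LM}, the closest work is \cite{LLMS}, where particle estimates give classical solutions of an Isaacs equation arising in robust optimal execution. All these results give sufficient conditions. We are not aware of an earlier appearance of \eqref{C} or \eqref{Null}, or of a necessary condition on the dependence of $\cH$ on the momentum.

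A finite dimensional common noise is known to replace monotonicity in linear-quadratic models whose nonlinearity passes through the mean \cite{FT,LMWZ}. Such models reduce to a finite dimensional parabolic equation, whereas our proofs use no such reduction. In the other direction, examples of non-unique optimizers in non-convex mean field control are well known, see \cite{BC}. Our converse applies to each invariant Hamiltonian that violates \eqref{C}, whether or not it comes from a control problem.

As in \cite{LM}, we start from the matrix Riccati equation satisfied by $Y=ND^2V_N$ along the stochastic characteristics. The argument then has three steps.

First, $Y$ applied to the directions of the common noise is a martingale integrand of the bounded process $ND V_N$. Its time integral therefore has exponential moments that do not depend on $N$. Since $Y$ is symmetric, all quadratic terms of the Riccati equation whose sign is not fixed by \eqref{C} become linear terms with this random coefficient. The device comes from the theory of quadratic BSDEs, see for instance \cite{BrCo}. BMO bounds generated by a common noise are used in \cite{DM} for major-minor games.

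Second, we show that a bound on the eigenvalues of $Y$ implies the mean field scaling of all the derivatives of $V_N$ that we need. This uses commutators and no sign condition, while the corresponding step in \cite[Section 5.3]{LM} uses convexity. The classical solution is then obtained by compactness, following the idea of \cite{CR,GM,JM}.

Third, if \eqref{C} fails, we trap $V_N$ between the maximum of two solutions and a smoothed maximum whose transition layer shrinks in time.

Section \ref{sec-main} states the results. Section \ref{sec-particle} collects basic facts on \eqref{HJB-N}, and Section \ref{sec-apriori} contains the a priori estimates. Global well-posedness is proved in Section \ref{sec-wp} and the converse statements in Section \ref{sec-nec}.

\section{Notations, assumptions and main results}\label{sec-main}
We use the Wasserstein derivatives $\partial_\mu^j$ as in \cite{LM}. The order of $D^{\alpha_1}_{x_1}\cdots D^{\alpha_j}_{x_j}\partial^j_\mu U$ is $j+|\alpha_1|+\dots+|\alpha_j|$. We write $U\in\cC^m$ if all derivatives of order at most $m$ exist and are jointly continuous. We write $U\in\cC^m_b$ if those of positive order are also bounded, and we set
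\[
\Lambda(U):=|D_x\partial_\mu U|_\infty+|\partial^2_{\mu\mu}U|_\infty .
\]
The $x$-component of $\partial_{\tilde\mu}\cH$ is denoted by $\partial_{\tilde\mu}\cH^{(x)}$. An integer $k\ge2$ is fixed throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
\item $\cH\in\cC^{k+2}(\cP_2(\R^{2d}))$. For every $R\ge0$, its derivatives of orders $1,\dots,k+2$ are bounded over all measures supported in, and all points of, $\R^d\times\{|p|\le R\}$. On this set $|\partial_{\tilde\mu}\cH^{(x)}|\le C_0(1+R)$, where $C_0$ does not depend on $R$.
\item Terminal costs $U$ are taken in $\cC^{k+2}_b(\cP_2(\R^d))$.
\end{enumerate}
\end{assumption}

A \emph{classical solution} of \eqref{HJB-MF} is a solution for which $V$, $\partial_tV$, $\partial_\mu V$, $D_x\partial_\mu V$, $\partial^2_{\mu\mu}V$ are jointly continuous and the last three are bounded. Both $\sigma$ and $\sigma_0$ may be singular. If $\sigma$ is singular, we replace it by $(a+N^{-1}I)^{1/2}$ in \eqref{HJB-N}, but not in \eqref{HJB-MF}. With this convention $V_N$ is always a classical solution.

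In \eqref{C}, \eqref{Null} and the conditions below, $X,P,\xi,\eta$ range over all bounded $\R^d$-valued random variables. Put $Z=(X,P)$ and $\zeta=(\xi,\eta)$, and let $(\tilde Z,\tilde\zeta)$ be an independent copy of $(Z,\zeta)$. Define
\begin{align}\label{second-var}
\cH''(X,P)[\xi,\eta]&:=\frac{d^2}{dr^2}\Big|_{r=0}\cH(Z+r\zeta)\notag\\
&=\E\big[\zeta^\top D_z\partial_{\tilde\mu}\cH(\Law(Z),Z)\zeta\big]+\E\big[\zeta^\top\partial^2_{\tilde\mu\tilde\mu}\cH(\Law(Z),Z,\tilde Z)\tilde\zeta\big],
\end{align}
and define $U''(X)[\xi]$ in the same way. Then \eqref{C} says that $\cH''(X,P)[0,\eta]\le0$ whenever $\sigma_0^\top\E\eta=0$. We use the following terms.
\begin{itemize}
\item \eqref{C} holds \emph{at optimal couplings} if this inequality holds whenever the support of $\Law(X,P)$ is cyclically monotone.
\item $U$ is \emph{displacement convex} if $U''\ge0$, and $\cH$ is \emph{displacement convex in $x$} if $\cH''(X,P)[\xi,0]\ge0$ always.
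\item $\cH$ is \emph{Lasry--Lions convex} if the last term of \eqref{second-var} is always nonnegative, and likewise for $U$.
\item $\cH$ is \emph{invariant} if $\cH(X+\sigma_0w,P)=\cH(X,P)$ for all $w\in\R^d$.
\end{itemize}

Our first result characterizes the uniform semiconcavity estimate.

\begin{theorem}\label{thm-semi}
Suppose Assumption \ref{ass}, and let $T>0$, $\sigma$, $\sigma_0$ be arbitrary.
\begin{enumerate}
\item If \eqref{C} holds, then
\begin{align}\label{semi}
D^2V_N(t,x)\le\frac{C(1+\Lambda(U))}N\,I\qquad\text{for all }N,\ t,\ x,
\end{align}
where $C$ depends only on $\cH$, $T$, $\sigma_0$ and an upper bound for $|\partial_\mu U|_\infty$.
\item If \eqref{C} fails, then there are $c,C>0$ and, for all small $\tau>0$, terminal costs $U_\tau\in\cC_b^\infty$ such that
\[
|\partial_\mu U_\tau|_\infty\le C,\qquad\Lambda(U_\tau)\le\frac C\tau,\qquad\limsup_{N\to\infty}\,\sup_x\lambda_{\max}\big(ND^2V_N(T-\tau,x)\big)\ge\frac c{\tau^2|\log\tau|}.
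\]
\end{enumerate}
Hence \eqref{semi}, with this dependence of the constant, is equivalent to \eqref{C}.
\end{theorem}

\begin{theorem}\label{thm-wp}
Suppose Assumption \ref{ass}, condition \eqref{C}, and one of the following.
\begin{enumerate}
\item[(a)] Condition \eqref{Null} holds.
\item[(b)] There is a linear subspace $S\subset\Ran\sigma_0$ such that $U''(X)[\xi]\ge0$ and $\cH''(X,P)[\xi,\eta]\ge0$ whenever $\E\xi\perp S$ and $\eta$ is a constant vector in $S$.
\item[(c)] $\sigma$ is invertible, and $U$ and $\cH$ are Lasry--Lions convex.
\end{enumerate}
Then for every $T>0$ equation \eqref{HJB-MF} has a unique classical solution $V$. Moreover $V(t,\cdot)\in\cC^k_b$ with bounds uniform in $t$, and $|V_N(t,x)-V(t,\mu_x)|\le C/N$. If (b) holds with $S=\{0\}$, it is enough to assume \eqref{C} at optimal couplings.
\end{theorem}

For $S=\{0\}$, hypothesis (b) is displacement convexity of $U$, and of $\cH$ in $x$. The setting of \cite{LM} is contained in this case, with $k=4$. Under the full concavity assumed there, the constants can also be taken independent of $\sigma_0$. Ours depend on it.

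\begin{theorem}\label{thm-blow}
Suppose Assumption \ref{ass}, that $\cH$ is invariant, and that \eqref{C} fails. Then for every $T>0$ and every $\sigma$ there is $U\in\cC_b^\infty$ for which \eqref{HJB-MF} has no classical solution. If \eqref{C} fails at an optimal coupling, $U$ can be chosen displacement convex. If $\sigma_0=0$, $U$ can be chosen Lasry--Lions convex.
\end{theorem}

\begin{corollary}\label{cor}
Suppose Assumption \ref{ass} and that $\cH$ is invariant. Fix $T>0$ and $\sigma$.
\begin{enumerate}
\item Equation \eqref{HJB-MF} has a classical solution for every $U$ if and only if \eqref{Null} holds.
\item Let $\cH$ be displacement convex in $x$. Then \eqref{HJB-MF} has a classical solution for every displacement convex $U$ if and only if \eqref{C} holds at optimal couplings.
\item Let $\sigma_0=0$, let $\sigma$ be invertible, and let $\cH$ be Lasry--Lions convex. Then \eqref{HJB-MF} has a classical solution for every Lasry--Lions convex $U$ if and only if $\cH$ is concave in $P$.
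\end{enumerate}
\end{corollary}

\begin{example}[Centralized controls]
Let $d=1$ and $\sigma_0\ne0$, and let $b\in C_b^\infty(\R)$ be non-constant. Consider
\[
\cH=g(z,w),\qquad z=\E P,\quad w=\E[b(X-\E X)P],
\]
with $g$ smooth and $\partial_wg$ bounded. This $\cH$ is invariant. If $\E\eta=0$, then $\cH''[0,\eta]=\partial_{ww}^2g\,(\E[b(X-\E X)\eta])^2$. When $b(X-\E X)$ is not constant, the pair $(z,w)$ takes every value as $P$ varies. Hence \eqref{HJB-MF} is classically solvable for all $U$ exactly when $\partial^2_{ww}g\equiv0$.

For instance, the control problem $g=-\sqrt{1+w^2}$ produces singularities. The Hamiltonian $g=w\tanh z$ never does, although its Hessian is indefinite everywhere and stays so after adding any function of $z$.
\end{example}

\begin{example}[Robust control]
An adversary who adds a drift $\beta$ to the common noise at cost $|\beta|^2/(2\vartheta)$ changes a Hamiltonian $\cH_0$ into
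\[
\cH=\cH_0+\frac\vartheta2|\sigma_0^\top\E P|^2 .
\]
This can destroy concavity in $P$, but it preserves \eqref{C}. If $(\cH_0,U)$ satisfies the assumptions of \cite{LM}, then Theorem \ref{thm-wp} gives a global classical solution for every $\vartheta>0$.

Now take $\cH_0=-\frac12\E|P|^2+\mathcal F(\Law(X))$ with $\mathcal F\in\cC_b^{k+2}$, and suppose $\vartheta a_0\ge I$. Then (b) holds with $S=\R^d$ as soon as $\mathcal F$ and $U$ are convex along perturbations of mean zero. No convexity with respect to the mean is required.
\end{example}

\begin{remark}
If $\cH$ is not invariant and \eqref{C} fails, we prove that \eqref{semi} fails, but we do not prove that a singularity forms. We leave that question open.
\end{remark}

\section{The particle system and the propagation of chaos}\label{sec-particle}
On $E_N:=(\R^d)^N$ we use
\[
\langle\xi,\eta\rangle=\frac1N\sum_i\xi_i\cdot\eta_i,\qquad\|\xi\|_1=\frac1N\sum_i|\xi_i|,\qquad\|\xi\|_\infty=\max_i|\xi_i|,\qquad\bar\xi=\frac1N\sum_i\xi_i.
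\]
The gradient and Hessian for this inner product are $\nabla=ND$ and $\nabla^2=ND^2$. For a matrix $A$ acting on $E_N$, $\|A\|$ is its operator norm and $A_{ij}$ are its $d\times d$ blocks. Let $\pi$ be the orthogonal projection of $\R^d$ onto $\Ran\sigma_0$. We define orthogonal projections of $E_N$ by
\[
\Pi\xi:=(\pi\bar\xi,\dots,\pi\bar\xi),\qquad\Pi^\perp:=I-\Pi.
\]

Write $U(x)=U(\mu_x)$ and $H(x,p)=\cH(\frac1N\sum_i\delta_{(x_i,p_i)})$. The components of $\nabla H$ are $H_x,H_p$, and those of $\nabla^2H$ are $H_{xx}$, $H_{xp}$, $H_{px}=H_{xp}^\top$, $H_{pp}$. Condition \eqref{C}, applied to uniform laws on $N$ points, gives
\begin{align}\label{C-N}
\Pi^\perp H_{pp}\Pi^\perp\le0,
\end{align}
and \eqref{Null} gives equality. We have
\begin{align}\label{proj}
(\nabla U)_i=\partial_\mu U(\mu_x,x_i),\qquad(\nabla^2U)_{ij}=\delta_{ij}D_x\partial_\mu U(\mu_x,x_i)+\frac1N\partial^2_{\mu\mu}U(\mu_x,x_i,x_j),
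\end{align}
so that $\|\nabla^2U\|\le\Lambda(U)$. The same formulas hold for $H$ in the variables $z_i=(x_i,p_i)$.

For a tuple $J=(j_1,\dots,j_m)$ of particle labels, let $|J|=m$, let $\#J$ be the number of distinct entries, and let $D_J=D_{x_{j_1}}\cdots D_{x_{j_m}}$. Put
\[
[u]_m:=\max_{|J|=m}N^{\#J}\sup|D_Ju|.
\]
For $H$ we differentiate in the variables $z_j$ and restrict the supremum to $\|p\|_\infty\le R$. Iterating \eqref{proj}, Assumption \ref{ass} gives
\begin{align}\label{data}
[U]_m+[H]_m\le C_R,\qquad1\le m\le k+2,
\end{align}
uniformly in $N$.

Let $\cA$ be the second order operator in \eqref{HJB-N}. That equation reads
\[
\cN[V_N]=0,\qquad\cN[u]:=\partial_tu+\cA u+H(x,\nabla u).
\]
Let $b:[0,T]\times E_N\to E_N$ be bounded, continuous, and Lipschitz in $x$. Set $\cL^b=\partial_t+\cA+\sum_ib_i\cdot D_{x_i}$, and let
\[
d\bX^i_s=b_i(s,\bX_s)ds+\sigma dW^i_s+\sigma_0dW^0_s,\qquad\bX_t=x,
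\]
where $W^0,\dots,W^N$ are independent Brownian motions. Suppose that $u$ is continuous, is $C^{1,2}$ for $t<T$, and that $Du$ and $\cL^bu$ are bounded. Then It\^o's formula gives
\begin{align}\label{FK}
u(t,x)=\E\Big[u(s,\bX_s)-\int_t^s\cL^bu(r,\bX_r)dr\Big],\qquad t\le s\le T.
\end{align}
If $u$ and $v$ have bounded first and second derivatives in $x$, then
\begin{align}\label{lin}
\cN[u]-\cN[v]=\cL^b(u-v),\qquad b=\int_0^1H_p\big(x,\nabla v+r\nabla(u-v)\big)dr.
\end{align}
Formulas \eqref{FK} and \eqref{lin} give the comparison principle in this class.

\begin{lemma}\label{lem-exist}
Suppose Assumption \ref{ass}. Then \eqref{HJB-N} has a unique solution such that $D^mV_N$ is bounded and continuous for $1\le m\le k+2$, and $D^mV_N\in C^{1,2}([0,T)\times E_N)$ for $0\le m\le k+1$. It is symmetric in the particles, and
\[
\|\nabla V_N(t,x)\|_\infty\le L:=(1+|\partial_\mu U|_\infty)e^{C_0T}.
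\]
\end{lemma}
\begin{proof}
Choose $\chi\in C_c^\infty(\R^d;\R^d)$ with $|\chi(p)|\le|p|$, and $\chi(p)=p$ for $|p|\le L+1$. Replace each $p_i$ by $\chi(p_i)$ in $H$. We obtain a semilinear heat equation with constant non-degenerate diffusion, whose data have bounded continuous derivatives of orders $1,\dots,k+2$. Existence with the stated regularity, with bounds depending on $N$, is classical. It follows from Duhamel's formula and the interior Schauder estimates.

Differentiate the equation and apply \eqref{FK}. The function $\ell(t)=\sup_x\|\nabla V_N(t,x)\|_\infty$ satisfies $\ell(t)\le|\partial_\mu U|_\infty+C_0\int_t^T(1+\ell)ds$. Hence $\ell\le L$ and the truncation is inactive. Comparison gives uniqueness, and uniqueness gives symmetry.
\end{proof}

The next statement is the argument of \cite[Proposition 3.1]{LM}, which needs no convexity.

\begin{proposition}\label{prop-chaos}
Suppose Assumption \ref{ass}. Every classical solution $V$ of \eqref{HJB-MF} satisfies $|V_N(t,x)-V(t,\mu_x)|\le C/N$. In particular there is at most one classical solution.
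\end{proposition}
\begin{proof}
Let $v(t,x)=V(t,\mu_x)$. By \eqref{proj}, $\cN[v]=\frac1{2N^2}\sum_i\tr(a\,\partial^2_{\mu\mu}V(t,\mu_x,x_i,x_i))$, with an additional term $O(1/N)$ if $\sigma$ is singular. Thus $|\cN[v]|\le C/N$, and \eqref{FK}, \eqref{lin} give the estimate. An empirical measure of $n$ points is also one of $jn$ points for every $j$. Hence two classical solutions agree on all empirical measures, and by continuity everywhere.
\end{proof}

\section{A priori estimates on $V_N$}\label{sec-apriori}
Assumption \ref{ass} is in force in this section, and constants do not depend on $N$. Put $p=\nabla V_N$ and $Y=\nabla^2V_N$. The derivatives of $H$ are evaluated at $(x,p(t,x))$, so $\|\nabla^2H\|\le C$ by \eqref{data} and Lemma \ref{lem-exist}. The operator $\cL$ and the process $\bX$ correspond to $b=H_p$. Differentiating \eqref{HJB-N} gives
\begin{align}
-\cL p&=H_x,\label{eq-p}\\
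-\cL Y&=H_{xx}+H_{xp}Y+YH_{px}+YH_{pp}Y=\binom IY^{\!\top}\nabla^2H\binom IY.\label{eq-Y}
\end{align}

We shall use the following representation. Let $A$ be a bounded symmetric matrix function with the regularity required in \eqref{FK}. Suppose that $-\cL A=Q+BA+AB^\top$, with $B$ and $Q$ bounded and continuous. Let $\dot\Phi_s=\Phi_sB(s,\bX_s)$ and $\Phi_t=I$. It\^o's formula for $\Phi A\Phi^\top$ gives
\begin{align}\label{rep}
A(t,x)=\E\Big[\Phi_TA(T,\bX_T)\Phi_T^\top+\int_t^T\Phi_sQ(s,\bX_s)\Phi_s^\top ds\Big].
\end{align}

\subsection{The upper bound on the second order derivatives}
\begin{lemma}\label{lem-energy}
Let $Z_i=\sum_jY_{ij}\sigma_0$. There is $C_1$, depending only on $C_0,L,T$, such that for every $i$ and every starting point $(t,x)$,
\begin{align}\label{energy}
\E\int_t^T\Big(\sum_j|Y_{ij}\sigma|^2+|Z_i|^2\Big)(s,\bX_s)ds\le C_1.
\end{align}
There is $C_2$, depending only on $C_1$ and $\sigma_0$, such that for all $\alpha\ge0$,
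\begin{align}\label{expmom}
\E\exp\Big(\alpha\int_t^T\|Y\Pi\|(s,\bX_s)ds\Big)\le2e^{\alpha^2C_2T/2}.
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq-p}, along $\bX$ we have
\[
dp_i=-(H_x)_ids+\sum_jY_{ij}\sigma dW^j_s+Z_idW^0_s .
\]
Since $|p_i|\le L$ and $|(H_x)_i|\le C_0(1+L)$, It\^o's formula for $|p_i|^2$ gives \eqref{energy}.

Let $\sigma_0^+$ be the pseudoinverse of $\sigma_0$, so that $\pi=\sigma_0\sigma_0^+$. Then $(Y\Pi\xi)_i=Z_i\sigma_0^+\bar\xi$, and therefore
\[
g:=\|Y\Pi\|^2\le|\sigma_0^+|^2\frac1N\sum_i|Z_i|^2.
\]
Consequently $\E\int_t^Tg\,ds\le C_2:=1+|\sigma_0^+|^2C_1$ for every starting point. We now use Khasminskii's argument \cite{Kh}. Write $(\int_t^Tg\,ds)^j$ as $j!$ times an integral over ordered times, and apply the Markov property $j$ times. This gives $\E(\int_t^Tg\,ds)^j\le j!\,C_2^j$, and so $\E\exp(\frac1{2C_2}\int_t^Tg\,ds)\le2$. The inequality $\alpha\sqrt g\le g/(2C_2)+\alpha^2C_2/2$ yields \eqref{expmom}.
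\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-semi}, part 1]
We have the identity
\[
H_{pp}=\Pi^\perp H_{pp}\Pi^\perp+\Pi H_{pp}\big(I-\tfrac12\Pi\big)+\big(I-\tfrac12\Pi\big)H_{pp}\Pi.
\]
Because $Y$ is symmetric, \eqref{eq-Y} takes the form $-\cL Y=Q+BY+YB^\top$ with
\[
Q=H_{xx}+Y\Pi^\perp H_{pp}\Pi^\perp Y,\qquad B=H_{xp}+Y\Pi H_{pp}\big(I-\tfrac12\Pi\big).
\]
By \eqref{C-N}, $Q\le H_{xx}\le CI$. Moreover $\|B\|\le C(1+\|Y\Pi\|)$, so \eqref{expmom} gives $\E\sup_s\|\Phi_s\|^2\le C$. It follows from \eqref{rep} that $Y\le C(1+\Lambda(U))I$. The constants depend only on $\cH$, $L$, $T$ and $\sigma_0$.
\end{proof}

\begin{remark}\label{rem-upper}
This proof uses \eqref{C-N} only at the points $(x,\nabla V_N(t,x))$. Under \eqref{Null} we have $Q=H_{xx}$, and the same proof gives $\|Y\|\le C(1+\Lambda(U))$.
\end{remark}

\subsection{From the eigenvalues to the higher order derivatives}
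No structural condition on $\cH$ or $U$ is needed in this subsection.

\begin{proposition}\label{prop-improve}
Suppose that $\|Y\|\le M$ on $[t_0,T]\times E_N$. Then on this set
\begin{align}\label{all-order}
|D_JV_N|+|\cL D_JV_N|\le C_MN^{-\#J},\qquad1\le|J|\le k+1,
\end{align}
where $C_M$ depends only on $M,\cH,U,T,k$.
\end{proposition}
\begin{proof}
The case $|J|=1$ follows from Lemma \ref{lem-exist} and \eqref{eq-p}.

\emph{First step: the off-diagonal blocks of $Y$.} Let $e_j$ be the projection of $E_N$ onto its $j$-th factor, and let $\ad_jA=e_jA-Ae_j$. The map $\ad_j$ satisfies the Leibniz rule and commutes with $\cL$. For $i\ne j$,
\[
\ad_i\ad_jA=-e_iAe_j-e_jAe_i,\qquad\|\ad_i\ad_jA\|=\max(|A_{ij}|,|A_{ji}|).
\]
By \eqref{data}, each of the matrices $A=H_{xx},H_{xp},H_{px},H_{pp},Y(T,\cdot)$ has off-diagonal blocks of size $O(1/N)$. The matrix $\ad_jA$ consists, up to sign, of the off-diagonal parts of the $j$-th block row and column of $A$. Hence
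\[
\|A\|\le C,\qquad\|\ad_jA\|\le CN^{-1/2},\qquad\|\ad_i\ad_jA\|\le CN^{-1}.
\]
Applying $\ad_j$ to \eqref{eq-Y} gives
\[
\|\cL\ad_jY\|\le C_M\big(\|\ad_jY\|+N^{-1/2}\big).
\]
By \eqref{FK} and Gr\"onwall's inequality, $\|\ad_jY\|\le C_MN^{-1/2}$.

Next apply $\ad_i\ad_j$ to \eqref{eq-Y}. Every term in which $\ad_i$ and $\ad_j$ fall on different factors is now $O(1/N)$. Thus
\[
\|\cL\ad_i\ad_jY\|\le C_M\big(\|\ad_i\ad_jY\|+N^{-1}\big),
\]
and the same argument gives $|Y_{ij}|\le C_M/N$ for $i\ne j$. Together with $|Y_{ii}|\le M$, this is $[V_N(t)]_2\le C_M$.

\emph{Second step: induction on the order.} Let $|J|=m$ with $2\le m\le k+1$, and let $z_i=(x_i,p_i(t,x))$. The chain rule gives
\begin{align}\label{faa}
-\cL D_JV_N=\sum_{r=2}^m\ \sum_{\{J_1,\dots,J_r\}}\ \sum_{\mathbf i=(i_1,\dots,i_r)}D_{\mathbf i}H\big[D_{J_1}z_{i_1},\dots,D_{J_r}z_{i_r}\big].
\end{align}
The middle sum runs over the partitions of the $m$ positions of $J$ into $r$ nonempty blocks. The term with $r=1$ is the drift of $\cL$.

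Let $\#(J'\setminus i)$ be the number of distinct entries of $J'$ other than $i$. Then
\[
|D_{\mathbf i}H|\le CN^{-\#\mathbf i},\qquad|D_{J'}z_i|\le C\big(1+[V_N(t)]_{|J'|+1}\big)N^{-\#(J'\setminus i)}.
\]
Each entry of $J$ that does not occur in $\mathbf i$ is counted in at least one of the numbers $\#(J_l\setminus i_l)$. So every term of \eqref{faa} carries a factor of at most $N^{-\#(\mathbf i,J)}$. Summing successively over $i_r,\dots,i_1$ gives
\[
\sum_{\mathbf i}N^{-\#(\mathbf i,J)}\le(2m)^rN^{-\#J}.
\]
For $m=2$ this and the first step prove \eqref{all-order}. For $m\ge3$, a partition has at most one block of length $m-1$. The bounds of lower order therefore give
\[
N^{\#J}|\cL D_JV_N(t,\cdot)|\le C_M\big(1+[V_N(t)]_m\big).
\]
Now \eqref{FK}, \eqref{data} and Gr\"onwall's inequality give $[V_N(t)]_m\le C_M$, and \eqref{all-order} follows.
\end{proof}

\subsection{The lower bound on the second order derivatives}
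\begin{proposition}\label{prop-two}
Under the hypotheses of Theorem \ref{thm-wp} there is $M$ such that $\|Y\|\le M$ on $[0,T]\times E_N$ for all large $N$.
\end{proposition}
\begin{proof}
Case (a) is contained in Remark \ref{rem-upper}.

\emph{Case (b).} Define $\Pi_S$ like $\Pi$, with $S$ in place of $\Ran\sigma_0$. Set
\[
Y'=\Pi_S^\perp Y\Pi_S^\perp,\qquad\Xi=\binom{\Pi_S^\perp}{\Pi_SY\Pi_S^\perp},\qquad\text{so that}\qquad\binom IY\Pi_S^\perp=\Xi+\binom0{Y'}.
\]
By \eqref{eq-Y},
\[
-\cL Y'=\Xi^\top\nabla^2H\,\Xi+BY'+Y'B^\top,\qquad B=\Pi_S^\perp H_{xp}+\Pi_S^\perp Y\Pi_SH_{pp}+\tfrac12Y'H_{pp}.
\]
Hypothesis (b) gives $\Xi^\top\nabla^2H\,\Xi\ge0$ and $Y'(T,\cdot)\ge0$. Hence $Y'\ge0$ by \eqref{rep}. Condition \eqref{C} has not been used so far.

If $S=\{0\}$, then $V_N(t,\cdot)$ is convex and symmetric. For every permutation $x'$ of $x$ we get
\[
0=V_N(t,x')-V_N(t,x)\ge\langle p(t,x),x'-x\rangle .
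\]
So the set $\{(x_i,p_i(t,x))\}_i$ is cyclically monotone. By Remark \ref{rem-upper}, condition \eqref{C} at optimal couplings gives $0\le Y\le CI$.

For general $S$, Theorem \ref{thm-semi} gives $\lambda>0$ such that $\Theta:=\lambda I-Y\ge0$. Since $Y'\ge0$, we have $\|\Theta^{1/2}\Pi_S^\perp\|^2\le\lambda$. It remains to bound $\Theta^{1/2}\Pi_S$.

Differentiating \eqref{HJB-N} in time gives $\cL\partial_tV_N=0$, where $\partial_tV_N=-\cA V_N-H$. By \eqref{FK},
\[
\cA V_N(t,x)=\E\big[\cA U(\bX_T)+H(\bX_T,\nabla U(\bX_T))-H(x,p(t,x))\big].
\]
On $\{\|p\|_\infty\le L\}$ the function $H$ is Lipschitz for $\|\cdot\|_1$, and $\E\|\bX_T-x\|_1\le C$. Hence $|\cA V_N|\le C$. Let $v_l\in E_N$ have all its components equal to the $l$-th column of $\sigma_0$. Then
\[
2\cA V_N=\frac1N\sum_i\tr(\sigma^\top Y_{ii}\sigma)+\sum_{l=1}^d\langle Yv_l,v_l\rangle.
\]
The first sum is bounded above because $Y\le\lambda I$. It follows that $\sum_l\langle\Theta v_l,v_l\rangle\le C$. Since $\Pi\xi=\sum_l(\sigma_0^+\bar\xi)_lv_l$, we obtain $\|\Theta^{1/2}\Pi_S\|\le\|\Theta^{1/2}\Pi\|\le C$. Therefore $\|\Theta\|\le C$.

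\emph{Case (c).} Again $Y\le\lambda I$. By \eqref{eq-Y},
\[
|\cL Y_{ii}|\le C(1+\|Ye_i\|^2)\le C\Big(1+|\sigma^{-1}|^2\sum_j|Y_{ij}\sigma|^2\Big).
\]
Hence \eqref{FK} and \eqref{energy} give $|Y_{ii}|\le C_3$. Let $\dg A=\sum_ie_iAe_i$ denote the block diagonal part of $A$. Put $K=Y-\dg Y$ and $M=2+\max(\lambda,C_3,\Lambda(U))$.

Suppose that $\|Y\|\le M$ on $[t_0,T]\times E_N$. By Proposition \ref{prop-improve}, $|K_{ij}|\le C_M/N$ there. As in \eqref{proj}, $\nabla^2H$ is the sum of a matrix that does not couple different particles and of the matrix $\kappa$ with blocks $\frac1N\partial^2_{\tilde\mu\tilde\mu}\cH(\cdot,z_i,z_j)$. By hypothesis $\kappa\ge0$. Set
\[
Q=\binom I{\dg Y}^{\!\top}\kappa\binom I{\dg Y}\ge0,\qquad B=H_{xp}+(\dg Y)H_{pp}+\tfrac12KH_{pp}.
\]
The right-hand side of \eqref{eq-Y} equals $Q+BK+KB^\top$ plus a block diagonal matrix. Its off-diagonal part gives
\[
-\cL K=Q+BK+KB^\top-\dg\big(Q+BK+KB^\top\big).
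\]
We have $|Q_{ij}|\le C_M/N$ and $|B_{ij}|\le C_M(\delta_{ij}+1/N)$. So $\|B\|\le C_M$, and the last term has norm at most $C_M/N$. Also $K(T,\cdot)\ge-(C/N)I$, because $U$ is Lasry--Lions convex. By \eqref{rep}, $K\ge-(C'_M/N)I$.

For $N\ge C_M'$ we have thus shown that $\|Y\|\le M$ on $[t_0,T]$ implies $\|Y\|\le M-1$ on $[t_0,T]$. The function $t\mapsto\sup_x\|Y(t,x)\|$ is continuous, since $\partial_tY$ is bounded for fixed $N$. It is less than $M$ at $t=T$, so it is less than $M$ on $[0,T]$.
\end{proof}

\section{The global well-posedness of the HJB equation}\label{sec-wp}
\begin{proposition}\label{prop-limit}
Suppose Assumption \ref{ass}, and that $\|\nabla^2V_N\|\le M$ on $[0,T]\times E_N$ for infinitely many $N$. Then \eqref{HJB-MF} has a classical solution, and $V(t,\cdot)\in\cC_b^k$ with bounds uniform in $t$.
\end{proposition}
\begin{proof}
\emph{First step: compactness.} Let $\beta=(\beta_1,\dots,\beta_j)$, $j\ge0$, be a list of nonzero multi-indices in $\mathbb N^d$ of total length at most $k$. Put
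\[
F^\beta_N=N^j\partial_{x_1}^{\beta_1}\cdots\partial^{\beta_j}_{x_j}V_N.
\]
This function is symmetric in $x_{j+1},\dots,x_N$. By Proposition \ref{prop-improve}, $|D_{x_i}F^\beta_N|\le C$ for $i\le j$, and $|D_{x_i}F_N^\beta|\le C/N$ for $i>j$. It is therefore Lipschitz, uniformly in $N$, in $(x_1,\dots,x_j)$ and in the empirical measure of the other particles for the distance $\mathcal W_1$.

If $j\ge1$, then $|F_N^\beta|+|\cL F^\beta_N|\le C$, and \eqref{FK} gives $|F_N^\beta(t,x)-F_N^\beta(s,x)|\le C|t-s|^{1/2}$. If $j=0$, the equation gives $|V_N|+|\partial_tV_N|\le C(1+\|x\|_1)$.

A diagonal argument over a countable dense set now provides a subsequence and continuous functions $F^\beta$ on $[0,T]\times\cP_2(\R^d)\times(\R^d)^j$ such that
\begin{align}\label{conv}
F^\beta_N(t,x^N)\to F^\beta(t,\mu,y)\quad\text{whenever}\quad\mathcal W_1(\mu_{x^N},\mu)\to0\ \text{ and }\ (x_1^N,\dots,x_j^N)\to y.
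\end{align}
The $F^\beta$ are Lipschitz in $(\mu,y)$, and they are bounded if $j\ge1$. By symmetry and \eqref{conv}, the convergence is uniform over the choice of the $j$ differentiated particles, as long as these stay in a bounded set. Let $V$ be the limit for $j=0$.

\emph{Second step: identification of the derivatives.} Let $\beta$ have total length at most $k-1$. Apply the fundamental theorem of calculus in $x_i$, $i\le j$, and pass to the limit. This shows that differentiating $F^\beta$ in $y_i$ amounts to raising $\beta_i$.

Let $F^{\beta,+}$ be the $\R^d$-valued limit obtained by appending to $\beta$ the $d$ unit multi-indices. Given bounded random variables $(X,\xi)$, choose uniformly bounded points $(x_i^N,\xi_i^N)_{i>j}$ whose empirical laws converge to $\Law(X,\xi)$. Move these particles along the segments $x_i^N+r\xi^N_i$, and keep the first $j$ particles at $y$. In the limit,
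\[
F^\beta(t,\Law(X+\xi),y)-F^\beta(t,\Law(X),y)=\int_0^1\E\big[F^{\beta,+}(t,\Law(X+r\xi),y,X+r\xi)\cdot\xi\big]dr.
\]
This identity extends to square integrable $(X,\xi)$ by density. Since $F^{\beta,+}$ is Lipschitz, it shows that $\partial_\mu F^\beta=F^{\beta,+}$. Thus $V(t,\cdot)\in\cC^k_b$, and its derivatives are the functions $F^\beta$.

\emph{Third step: the equation.} Let $\mu$ have compact support, and let $x^N$ be uniformly bounded with $\mu_{x^N}\to\mu$. At $(t,x^N)$ we have
\[
\sum_iD^2_{x_ix_i}V_N\to\int D_x\partial_\mu V\,d\mu,\qquad\sum_{i\ne j}D^2_{x_ix_j}V_N\to\iint\partial^2_{\mu\mu}V\,d\mu\,d\mu,
\]
and $\frac1N\sum_i\delta_{(x_i^N,p_i)}\to(Id,\partial_\mu V(t,\mu,\cdot))\sharp\mu$ in $\cP_2(\R^{2d})$. Integrate \eqref{HJB-N} in time and use dominated convergence. We obtain the time-integrated form of \eqref{HJB-MF}, first for such $\mu$ and then, by continuity, for all $\mu\in\cP_2(\R^d)$. The integrand is jointly continuous, so $\partial_tV$ exists and is continuous.
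\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-wp}]
Propositions \ref{prop-two} and \ref{prop-limit} give existence and regularity. Proposition \ref{prop-chaos} gives uniqueness and the rate.
\end{proof}

\section{The necessity of the concavity condition}\label{sec-nec}
In this section Assumption \ref{ass} holds and \eqref{C} fails.

\subsection{The construction of the terminal cost}
\begin{lemma}\label{lem-base}
There are $n\ge1$, $x^*,p^*,q\in E_n$, $\gamma>0$, and smooth functions $\phi,\psi:\R^d\to\R$ with bounded derivatives of every positive order, such that
\[
\Pi q=0,\qquad D\phi(x_i^*)=p_i^*,\qquad D\psi(x_i^*)=q_i,\qquad\psi(x^*_i)=0,
\]
and
\begin{align}\label{base}
\langle H_{pp}(x^*,p^*+\theta q)q,q\rangle\ge4\gamma\qquad\text{for }|\theta|\le1.
\end{align}
If \eqref{C} fails at an optimal coupling, then $\phi+\psi$ and $\phi-\psi$ can be taken convex.
\end{lemma}
\begin{proof}
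Let $\cH''(X,P)[0,\eta]>0$ with $\pi\E\eta=0$. The expression \eqref{second-var} is continuous under weak convergence of laws supported in a fixed compact set. We may therefore replace $\Law(X,P,\eta)$ by the uniform law on finitely many points $(x_i,p_i,\eta_i)$ of its support. We may also replace $\eta$ by $q=\Pi^\perp\eta$, because $\pi\bar\eta$ is as small as we wish. The strict inequality survives small changes of the points $(x_i,p_i)$. Choose distinct $x_i^*$ near $x_i$, let $p_i^*=p_i$, and choose $\phi,\psi\in C_c^\infty$ with the required values. Multiplying $q$ and $\psi$ by the same small positive number gives \eqref{base}.

Suppose now that the set $\{(x_i,p_i)\}_i$ is cyclically monotone. By Rockafellar's construction \cite{Ro} there is a maximum $\phi_0$ of finitely many affine functions with $p_i\in\partial\phi_0(x_i)$. Its Moreau envelope with a small parameter $\delta$ is convex, Lipschitz and $C^1$, and has gradient $p_i$ at $x_i+\delta p_i$. Let $\phi$ be a fine mollification of this envelope plus a small multiple of $\sqrt{1+|x|^2}$. Choose distinct $x_i^*$ near $x_i+\delta p_i$, put $p_i^*=D\phi(x_i^*)$, and choose $\psi$ as before. Since $D^2\phi>0$ and $\psi$ has compact support, $\phi\pm\psi$ are convex once $q$ and $\psi$ have been scaled down enough.
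\end{proof}

From now on $N$ is a multiple of $n$, and we view $x^*,p^*,q$ as elements of $E_N$ by repeating their entries. This changes neither \eqref{base} nor the norms of $q$. Let $c(\mu)=\pi(\int x\,\mu(dx)-\bar x^*)$, and define
\[
U^\pm(\mu)=\int(\phi\pm\psi)(x-c(\mu))\,\mu(dx)+\bar p^*\cdot c(\mu).
\]
With $x^\circ=x-\Pi(x-x^*)$, we have
\begin{align}\label{gradU}
\nabla U^\pm(x)=\Pi^\perp\big((D\phi\pm D\psi)(x_i^\circ)\big)_{i}+\Pi p^*.
\end{align}
This equals $p^*\pm q$ when $x^\circ=x^*$.

Fix an even, smooth, convex function $G$ with $G(s)=|s|$ for $|s|\ge1$. For $0\le s\le1$ we have $G(s)-sG'(s)=\int_s^1rG''(r)dr\le1-G'(s)$. Hence, for all $s$,
\begin{align}\label{G}
|s|\le G(s)\le|s|+1,\qquad0\le G(s)-sG'(s)\le1-G'(s)^2.
\end{align}
For $0<\tau\le\min(1,T)$ our terminal cost is the smoothed maximum
\[
U_\tau=\frac{U^++U^-}2+\gamma\tau\,G\Big(\frac{U^+-U^-}{2\gamma\tau}\Big).
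\]
It belongs to $\cC_b^\infty$, and it satisfies $|\partial_\mu U_\tau|_\infty\le C$ and $\Lambda(U_\tau)\le C/\tau$. It is a convex nondecreasing function of $(U^+,U^-)$, so it is displacement convex if $\phi\pm\psi$ are convex. If $\sigma_0=0$, then $\partial^2_{\mu\mu}U_\tau(\mu,x,y)$ is a nonnegative multiple of $D\psi(x)D\psi(y)^\top$, so $U_\tau$ is Lasry--Lions convex.

\subsection{The formation of a corner}
Let $\iota=1$ in general. If $\cH$ is invariant, we also allow $\iota=0$.

\begin{proposition}\label{prop-corner}
There are $\tau_0,r_0,C>0$ with the following property. Let $\tau\le\tau_0$ and $N\in n\mathbb N$, and suppose that $\varepsilon_0:=N^{-1}+\iota\tau^2\le\frac12$. Let $V_N$ solve \eqref{HJB-N} with $U=U_\tau$, and put $v_N(r)=V_N(T-\tau,x^*+rq)$. Then there is $r_N\in[-r_0,r_0]$ such that
\begin{align}\label{corner}
v_N(r_N+s)+v_N(r_N-s)-2v_N(r_N)\ge s\langle q,q\rangle-C\varepsilon_0|\log\varepsilon_0|,\qquad0\le s\le r_0.
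\end{align}
\end{proposition}
\begin{proof}
The equation is autonomous, so we shift the interval $[T-\tau,T]$ to $[0,\tau]$. Constants below depend on neither $N$ nor $\tau$. Let $u^\pm$ solve \eqref{HJB-N} with terminal costs $U^\pm$, and put
\[
m=\frac{u^++u^-}2,\qquad f=\frac{u^+-u^-}2,\qquad\rho(x)=\|\Pi^\perp(x-x^*)\|_1+\iota\|\Pi(x-x^*)\|_1.
\]
By Lemma \ref{lem-exist}, $\nabla u^\pm$ and $\nabla V_N$ are bounded in $\|\cdot\|_\infty$ by a constant. The same is then true of all the drifts used below. Since $\Pi^\perp$ annihilates the common noise, the associated processes satisfy
\begin{align}\label{path}
\rho(\bX_s)\le\rho(x)+C\Big(\tau+\frac1N\sum_{i=1}^N|W^i_s-W^i_t|+\iota|W^0_s-W^0_t|\Big).
\end{align}

\emph{First step: the two solutions.} Equations \eqref{eq-p} and \eqref{FK} give
\[
\nabla u^\pm(t,x)=\E\Big[\nabla U^\pm(\bX_\tau)+\int_t^\tau H_x\,ds\Big]
\]
along the characteristics of $u^\pm$. By \eqref{gradU} and \eqref{path},
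\begin{align}\label{close}
\|\nabla u^\pm(t,x)-(p^*\pm q)\|_1\le C\big(\rho(x)+\sqrt\tau\big).
\end{align}
By \eqref{gradU} again, $\sigma_0^\top\overline{\nabla U^\pm}=\sigma_0^\top\bar p^*$ for both signs and all $x$. If $\cH$ is invariant, then $\sigma_0^\top\overline{H_x}=0$. In either case the same representation gives $|\sigma_0^\top\overline{\nabla f}|\le C\iota\tau$. Therefore
\begin{align}\label{tilt}
\Gamma:=\frac1{N^2}\sum_i|\sigma^\top(\nabla f)_i|^2+|\sigma_0^\top\overline{\nabla f}|^2\le C\varepsilon_0.
\end{align}

For fixed $(t,x)$ let $h(\theta)=H(x,\nabla m+\theta\nabla f)$, $|\theta|\le1$. Then $|h''|\le C$. By \eqref{data} with orders $2$ and $3$, the function $(x,p,\eta)\mapsto\langle H_{pp}(x,p)\eta,\eta\rangle$ is Lipschitz for $\|\cdot\|_1$, uniformly in $N$, on sets where $\|p\|_\infty$ and $\|\eta\|_\infty$ are bounded. If $\iota=1$, then $\|x-x^*\|_1\le\rho(x)$. If $\iota=0$, invariance allows us to replace $x$ by $x^\circ$, and $\|x^\circ-x^*\|_1=\rho(x)$. By \eqref{base} and \eqref{close} we can thus fix $\delta>0$ such that, for all small $\tau$,
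\begin{align}\label{good}
\min_{[-1,1]}h''\ge2\gamma,\qquad\big|\langle\nabla u^\pm-(p^*\pm q),q\rangle\big|\le\tfrac12\langle q,q\rangle\qquad\text{on }\{\rho\le3\delta\}.
\end{align}

\emph{Second step: the barrier.} Define
\[
\varepsilon(t)=\varepsilon_0+\gamma t,\qquad w=m+\varepsilon\,G(f/\varepsilon).
\]
By \eqref{G}, $\varepsilon G(f/\varepsilon)$ is nondecreasing in $\varepsilon$, and $w(\tau,\cdot)\ge U_\tau\ge\max(U^+,U^-)$. In particular, comparison gives $V_N\ge\max(u^+,u^-)$.

Put $y=f/\varepsilon$ and $\theta=G'(y)$. Since $\cN[u^\pm]=0$, a direct computation gives
\[
\cN[w]=\Big(h(\theta)-\frac{1+\theta}2h(1)-\frac{1-\theta}2h(-1)\Big)+\gamma\big(G(y)-yG'(y)\big)+\frac{G''(y)}{2\varepsilon}\Gamma.
\]
The first bracket is at most $-\frac12(1-\theta^2)\min h''$. By \eqref{G} and \eqref{good}, the sum of the first two terms is nonpositive on $\{\rho\le3\delta\}$. With \eqref{tilt} we get
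\[
\cN[w]\le\frac{C\varepsilon_0}{\varepsilon_0+\gamma t}+C\mathbf 1_{\{\rho>3\delta\}}.
\]
Apply \eqref{lin} and \eqref{FK} to $V_N-w$, starting from $(0,x)$ with $\rho(x)\le\delta$. The variable $\frac1N\sum_i|W_t^i|$ has mean at most $\sqrt{d\tau}$ and variance at most $d\tau/N$. For small $\tau$, \eqref{path} and Chebyshev's inequality therefore give $\mathbb P(\rho(\bX_t)>3\delta)\le C\tau(N^{-1}+\iota)$. Hence
\[
(V_N-w)(0,x)\le\E\int_0^\tau\cN[w](t,\bX_t)dt\le C\varepsilon_0|\log\varepsilon_0|.
\]
By \eqref{G}, $w(0,\cdot)\le\max(u^+,u^-)(0,\cdot)+\varepsilon_0$. We conclude that
\begin{align}\label{trap}
0\le V_N(0,x)-\max(u^+,u^-)(0,x)\le C\varepsilon_0|\log\varepsilon_0|\qquad\text{if }\rho(x)\le\delta.
\end{align}

\emph{Third step: the corner.} Let $r_0=\delta/(2\|q\|_1)$, so that $\rho(x^*+rq)\le\delta$ for $|r|\le2r_0$. Write $g^\pm(r)=u^\pm(0,x^*+rq)$. On $[-2r_0,2r_0]$, \eqref{good} gives
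\[
(g^+)'\ge\langle p^*,q\rangle+\tfrac12\langle q,q\rangle,\qquad(g^-)'\le\langle p^*,q\rangle-\tfrac12\langle q,q\rangle.
\]
By \eqref{lin}, $f$ solves an equation $\cL^bf=0$, and $f(\tau,x^*)=0$. So \eqref{FK} gives $|g^+(0)-g^-(0)|\le C\sqrt\tau$. For small $\tau$ there is therefore $r_N\in[-r_0,r_0]$ with $g^+(r_N)=g^-(r_N)$. By \eqref{trap}, the left-hand side of \eqref{corner} is at least
\[
\big(g^+(r_N+s)-g^+(r_N)\big)+\big(g^-(r_N-s)-g^-(r_N)\big)-C\varepsilon_0|\log\varepsilon_0|.
\]
The bounds on $(g^\pm)'$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-semi}, part 2]
Take $\iota=1$ and $N\in n\mathbb N$ with $N\ge\tau^{-2}$. The error term in \eqref{corner} is then at most $\omega:=C\tau^2|\log\tau|$. Let $\lambda=\sup_x\lambda_{\max}(\nabla^2V_N(T-\tau,x))$. The left-hand side of \eqref{corner} is at most $\lambda s^2\langle q,q\rangle$. Choose $s=2\omega/\langle q,q\rangle$, which is less than $r_0$ for small $\tau$. This gives $\lambda\ge\langle q,q\rangle/(4\omega)$.
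\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-blow}]
Take $\iota=0$, fix $\tau\le\tau_0$, and let $U=U_\tau$. The convexity properties of $U$ were checked after its definition. Suppose that \eqref{HJB-MF} has a classical solution $V$. The function $v(r)=V(T-\tau,\mu_{x^*+rq})$ is $C^1$ and does not depend on $N$. By Proposition \ref{prop-chaos}, $v_N\to v$ uniformly. Let $r_\infty$ be a limit point of $(r_N)$. Since $\varepsilon_0=1/N\to0$, \eqref{corner} gives
\[
v(r_\infty+s)+v(r_\infty-s)-2v(r_\infty)\ge s\langle q,q\rangle,\qquad0\le s\le r_0.
\]
This contradicts the differentiability of $v$ at $r_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
All three sufficiency statements follow from Theorem \ref{thm-wp}. Necessity in items 2 and 3 follows from Theorem \ref{thm-blow}. For item 1, let $\check{\cH}(X,P)=-\cH(X,-P)$. This Hamiltonian is invariant and satisfies Assumption \ref{ass}. A function $V$ solves \eqref{HJB-MF} for $(\cH,U)$ if and only if $-V$ solves it for $(\check{\cH},-U)$. If \eqref{Null} fails, then \eqref{C} fails for $\cH$ or for $\check{\cH}$, and Theorem \ref{thm-blow} applies to that Hamiltonian.
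\end{proof}

\begin{thebibliography}{99}
\bibitem{BMM} M. Bansil, A. R. M\'esz\'aros and C. Mou. Global well-posedness of displacement monotone degenerate mean field games master equations. arXiv:2308.16167.
\bibitem{BrCo} P. Briand and F. Confortola. BSDEs with stochastic Lipschitz condition and quadratic PDEs in Hilbert spaces. \emph{Stochastic Process. Appl.} 118, 2008.
\bibitem{BC} A. Briani and P. Cardaliaguet. Stable solutions in potential mean field game systems. \emph{NoDEA Nonlinear Differential Equations Appl.} 25, 2018.
\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.
\bibitem{CR} M. Cirant and D. F. Redaelli. A priori estimates and large population limits for some nonsymmetric Nash systems with semimonotonicity. Preprint, 2024.
\bibitem{DJS} S. Daudin, J. Jackson and B. Seeger. Well-posedness of Hamilton--Jacobi equations in the Wasserstein space: non-convex Hamiltonians and common noise. arXiv:2312.02324.
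\bibitem{DL} F. Delarue and P. Lavigne. Robust mean field control: stochastic maximum principle and variational mean field games. arXiv:2604.21641.
\bibitem{DM} F. Delarue and C. Mou. Major-minor mean field games: common noise helps. arXiv:2501.02627.
\bibitem{DjM} M. F. Djete and M. Martini. W-BSDEs with common noise: well-posedness, characterization, and consequences. arXiv:2610.06593.
\bibitem{FT} R. Foguen Tchuendom. Uniqueness for linear-quadratic mean field games with common noise. \emph{Dyn. Games Appl.} 8, 2018.
\bibitem{GM} W. Gangbo and A. R. M\'esz\'aros. Global well-posedness of master equations for deterministic displacement convex potential mean field games. \emph{Comm. Pure Appl. Math.} 75, 2022.
\bibitem{GMMZ} W. Gangbo, A. R. M\'esz\'aros, C. Mou and J. Zhang. Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity. \emph{Ann. Probab.} 50, 2022.
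\bibitem{JM} J. Jackson and A. R. M\'esz\'aros. Unconditional well-posedness of the master equation for monotone mean field games of controls. arXiv:2601.22845.
\bibitem{Kh} R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory Probab. Appl.} 4, 1959.
\bibitem{LMWZ} M. Li, C. Mou, Z. Wu and C. Zhou. Linear-quadratic mean field games of controls with non-monotone data. arXiv:2206.01732.
\bibitem{LLMS} H. Liao, S. Liu, C. Mou and D. Sun. Robust mean field control: an application to optimal execution under composite uncertainty. arXiv:2607.29514.
\bibitem{LM} H. Liao and C. Mou. A particle system approach towards the global well-posedness of master equations for potential mean field games of controls. arXiv:2412.11742.
\bibitem{LLMS2} S. Liu, X. Liu, C. Mou and D. Sun. The global well-posedness for master equations of mean field games of controls. arXiv:2601.11588.
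\bibitem{MZ} C. Mou and J. Zhang. Mean field game master equations with anti-monotonicity conditions. arXiv:2201.10762.
\bibitem{Ro} R. T. Rockafellar. Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.} 17, 1966.
\end{thebibliography}

\end{document}
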